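\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Gain}{\mathrm{Gain}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{Minimax Optimal Estimation by Sobolev Kernel Interpolation with Fake Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
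\maketitle

\begin{abstract}
We consider the estimation of a non-linear system from $n$ noisy observations under two misspecifications. The estimator assumes that there is no noise, so that it is a kernel interpolant, and its input includes fake features which are independent of the data. We split the estimate into an underlying component, which is its average over the fake features, and a fake component. Our setting covers Sobolev kernels of order $\nu$, such as the Laplace and Mat\'ern kernels, and regular feature distributions, such as densities bounded above and below on a bounded Lipschitz domain. Let the underlying and fake features have dimensions $d$ and $k>0$, with $d+k>2\min(\nu,1)$. We prove that the worst-case mean squared error of the underlying component, over a H\"older ball of smoothness $s<\nu+(d+k)/2$, has the exact order $n^{-2s/(d+k)}+n^{-k/(d+k)}$. Hence $k=2s$ gives the minimax rate, with a fixed kernel, no explicit regularization and no parameter that depends on $n$, although the output of the same model is inconsistent. If $s>2\nu+d$, this rate is polynomially faster than that of ridge regression with a kernel of the same order and no fake features, for every deterministic ridge parameter. We also determine the error under a non-zero noise level assumption, and the optimal order of this level as a function of $k$.
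\end{abstract}

\section{Introduction}

This paper concerns the estimation of a non-linear system by a model that contains fake features. The observations are $y=f(a)+v$, where $a$ contains the underlying features and $v$ is noise. The estimator is instead based on the model $y=\bar f(a,z)$. The fake features $z$ are independent of $(a,y)$, and the model has no noise term. The estimate $\hat f(a,z)$ therefore reproduces every noisy observation, using inputs that explain nothing. We ask how much it has learned about $f$.

Hellkvist, \"Oz\c{c}elikkale and Ahl\'en \cite{HOA22} studied this question for linear models with isotropic Gaussian features. They separated the error in the underlying parameters from the error in the fake parameters, and observed that the former can be comparatively small while the output error is large. They left open both non-linear models and the optimal noise level assumption for a general number of fake features; see also \cite{HOA23}. We show that in kernel models their observation takes an extreme form. The underlying component can converge at the minimax rate while the output does not converge at all.

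In linear least squares, fake features imitate a ridge penalty when their number is large and their variance is scaled suitably \cite{Kobak,Richards}. They have also been used in sparse recovery \cite{Descloux,Moscoso} and in bagging \cite{Mentch}. The mechanism in this paper is different, since both the number and the distribution of the fake features stay fixed as $n$ grows.

In fixed dimension, interpolation with standard kernels is inconsistent \cite{Rakhlin,Buchholz,Haas}. An excess error of the order of the noise variance is called tempered \cite{Mallinar}, and nearly tempered upper bounds are given in \cite{Barzilai}. Interpolating estimators with optimal or nearly optimal rates have been built from singular smoothing kernels \cite{Belkin} and from kernels with added spikes \cite{Haas}. Both constructions contain a bandwidth or a ridge-like parameter that is tuned with $n$. Here the kernel is left unchanged and nothing is tuned with $n$.

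The principle that integrating out coordinates reduces the variance is classical for local smoothers, under the names partial means and marginal integration \cite{Newey,Linton}. There the user selects a bandwidth, and each window contains many observations. Averaging an inconsistent rule is also the idea of bagged nearest neighbours \cite{Biau}, where the user selects a subsample size. An interpolant has neither parameter. Its resolution is the spacing of the sample, at which random points have both holes and clusters. The stability bounds in \cite{Hangelbroek,Karvonen} are sharp only for quasi-uniform points, which have neither.

Our results concern Sobolev kernels of order $\nu$ and regular feature distributions of dimensions $d$ and $k$ with $d+k>2\min(\nu,1)$, see Section~\ref{sec:assumptions}. Under these assumptions, we make the following contributions:
\begin{itemize}
\item We give matching upper and lower bounds, without logarithmic factors, for the worst-case error of the underlying component over H\"older balls of smoothness $s<\nu+(d+k)/2$. For every $k>0$, this component is consistent for every square integrable $f$.
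\item We show that $k=2s$ gives the minimax rate $n^{-2s/(2s+d)}$. This choice does not involve $n$, $d$ or the kernel.
\item For $s>2\nu+d$, we show that no deterministic ridge parameter attains this rate with a kernel of the same order and no fake features.
\item We characterize the joint effect of $k$ and the assumed noise level, and find the optimal order of this level for each $k$.
\end{itemize}

The rule $k=2s$ has a short heuristic explanation. The $n$ points have spacing $h=n^{-1/(d+k)}$, which suggests a squared bias of $h^{2s}$. As $z$ varies with $a$ fixed, the point $(a,z)$ passes near about $h^{-k}$ observations, which suggests a variance of $h^{k}$. These balance when $k=2s$. The main step of the proof is to show that, on average, the interpolant does not concentrate its energy at the holes and clusters of the sample. We do so without any decay estimate for its cardinal functions.

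Section~\ref{sec:problem} states the problem. Section~\ref{sec:zero} treats interpolation, Section~\ref{sec:ridge} a general noise level assumption, and Section~\ref{sec:output} the output error. Sections~\ref{sec:disc} and~\ref{sec:concl} contain discussions and conclusions. All proofs are in the Appendix.

\textbf{Notation:} We write $|\cdot|$ for the maximum norm, $B(w,R)$ for the closed cube with centre $w$ and radius $R$, and $\tau B$ for the concentric cube with radius $\tau R$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$. The H\"older ball $\Sigma(s,L)$ consists of the functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Positive constants $c,C$ may change from line to line. They may depend on the kernel, the feature distributions, $s$ and the constant $C_v$ below, but not on $n$, $\lambda$, $f$, $L$ or $\sigma$ unless this is stated. The symbol $\asymp$ denotes equality up to such constants.

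\section{Problem Statement}\label{sec:problem}

\subsection{The Underlying System and the Misspecified Model}

We observe $n$ independent copies $(a_i,y_i)$ of a pair from the \emph{underlying system}
\begin{equation}
y=f(a)+v,\qquad \E[v\mid a]=0,\qquad \sigma^2\le \E[v^2\mid a]\le C_v\sigma^2 .
\end{equation}
Here $a\in\R^{p_S}$ has law $P$, and $f\in L^2(P)$. If $y$ also depends on missing features, their contribution is part of $v$. When we take a supremum over $f$, the law of $(a,v)$ is kept fixed.

Each observation comes with fake features $z_i\in\R^{p_F}$, drawn from a law $Q$ independently of everything else. We put $w_i=(a_i,z_i)$, $\bar p=p_S+p_F$, $\mu=P\otimes Q$ and $\Omega=\supp\mu$. A function of $a$ is also regarded as a function of $w=(a,z)$. The \emph{misspecified model} is
\begin{equation}\label{eq:model}
y=\bar f(w)+\bar v ,
\end{equation}
where $\bar f$ is a zero-mean random field with covariance kernel $K$, and $\bar v$ is white noise with assumed variance $\lambda\ge0$.

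\subsection{LMMSE Estimation and the Error Decomposition}

The linear minimum mean squared error (LMMSE) estimate under \eqref{eq:model} is
\begin{equation}\label{eq:est}
\hat f(w)=\sum_{i=1}^n y_i\,u_i(w),\qquad
\big(u_i(w)\big)_{i}=(\bm K+\lambda \bm I)^{-1}\big(K(w_i,w)\big)_{i},
\end{equation}
where $\bm K=(K(w_i,w_j))_{i,j}$. This is kernel ridge regression if $\lambda>0$, and the minimum-norm interpolant if $\lambda=0$. Its \emph{underlying} and \emph{fake components} are
\begin{equation}
\hat f_S(a)=\int \hat f(a,z)\,Q(dz),\qquad \hat f_F=\hat f-\hat f_S .
\end{equation}
Their expected mean squared errors (MSEs), with the expectation taken over all features and the noise, are
\begin{equation}
\eps_S=\E\|\hat f_S-f\|_P^2,\qquad \eps_F=\E\|\hat f_F\|_\mu^2 .
\end{equation}
The component $\hat f_F$ is orthogonal to every function of $a$. Hence the output MSE at a new observation $(w_*,y_*)$ is
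\begin{equation}\label{eq:decomp}
\eps_y=\E\big(y_*-\hat f(w_*)\big)^2=\eps_S+\eps_F+\E v^2 .
\end{equation}
For a linear system, the linear kernel and standard Gaussian features, $\eps_S$ and $\eps_F$ are the errors in the underlying and fake parameters, and \eqref{eq:decomp} is the decomposition of \cite{HOA22}.

\subsection{Feature Distributions and Kernels}\label{sec:assumptions}

We use a standard notion from the theory of function spaces on subsets of $\R^p$, cf.\ \cite{Jonsson}.

\begin{definition}\label{def:reg}
A compactly supported probability measure $\pi$ is \emph{regular of dimension} $\kappa>0$ if for every degree $\ell$ there is a constant $C$ such that
\[
C^{-1}R^\kappa\le\pi(B(w,R))\le CR^\kappa,\qquad
\max_{B(w,R)}|q|\le C\max_{B(w,R)\cap\supp\pi}|q|
\]
for all $w\in\supp\pi$, all $0<R\le1$ and all polynomials $q$ of degree at most $\ell$.
\end{definition}

A density which is bounded above and below on a bounded Lipschitz domain in $\R^p$ is regular of dimension $p$, since $B(w,R)\cap\supp\pi$ contains a cube of radius $cR$. For $0<\kappa<1$ and independent fair bits $\omega_j$, the Cantor law of $\sum_{j\ge0}\omega_j2^{-j/\kappa}$ is regular of dimension $\kappa$. In this case, $B(w,R)\cap\supp\pi$ contains a copy of the infinite set $\supp\pi$ at a scale of at least $cR$. A product of regular laws is regular, and the dimensions add; this follows by applying the definition in each factor.

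\smallskip
\noindent\textbf{(A1)} $P$ is regular of dimension $d$, and $Q$ is regular of dimension $k$. We write $k=0$ when there are no fake features.

\smallskip
The main example has $d=p_S$ and $k=p_F$, with independent uniform fake features. Every real $k>0$ can be realized with $\lceil k\rceil$ independent fake features.

\smallskip
\noindent\textbf{(A2)} $K$ is a \emph{Sobolev kernel of order} $\nu>0$. That is, its reproducing kernel Hilbert space (RKHS) $\Hc$ is $H^m(\R^{\bar p})$ with an equivalent norm $\|\cdot\|$, where $m=\nu+\bar p/2$.

\smallskip
The Mat\'ern kernel with parameter $\nu$ satisfies (A2) in every dimension. The Laplace kernel $e^{-\|w-w'\|_2}$ is the case $\nu=1/2$. We assume (A1) and (A2) throughout, and write
\[
D=d+k,\qquad \alpha=2\nu+D .
\]
The theorems also use the condition
\begin{equation}\label{eq:cond}
D>2\min(\nu,1).
\end{equation}
It holds for every $\nu$ if $k\ge2$. For the Laplace kernel, it holds whenever $d\ge1$ and $k>0$.

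\begin{remark}\label{rem:kernels}
It is enough that the RKHS of $K$ on $\Omega$ consists of the restrictions to $\Omega$ of the functions in $H^m(\R^{\bar p})$. Indeed, let $g_0$ be the $H^m$-projection of $g$ onto the functions that vanish on $\Omega$. Then $\|g|_\Omega\|_K^2+\|g_0\|_{H^m}^2$ is an equivalent squared norm on $H^m$, and its kernel equals $K$ on $\Omega\times\Omega$. By the Sobolev trace theorem, cf.\ \cite{Fuselier}, this covers a Mat\'ern kernel applied to $(\gamma(a),z)$, where $\gamma$ is a smooth embedding of a neighbourhood of $\supp P$ into a Euclidean space of any dimension. It also covers, with $\nu=1/2$, the ReLU neural tangent kernels that have the same RKHS on the sphere as the Laplace kernel \cite{ChenXu}, applied to $(w,1)/\|(w,1)\|_2$.
\end{remark}

\section{Expected MSE under Interpolation with Fake Features}\label{sec:zero}

Our first main result concerns the estimator which assumes that there is no noise.

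\begin{theorem}\label{thm:zero}
Assume (A1), (A2) and \eqref{eq:cond}. Let $k>0$ and $\lambda=0$.
\begin{enumerate}
\item[i)] For every $f\in L^2(P)$, we have $\eps_S\to0$ as $n\to\infty$.
\item[ii)] If $0<s<\nu+D/2$, then for all sufficiently large $n$,
\begin{equation}\label{eq:main}
\sup_{f\in\Sigma(s,L)}\eps_S\;\asymp\;L^2\,n^{-\frac{2s}{d+k}}+\sigma^2\,n^{-\frac{k}{d+k}} .
\end{equation}
\end{enumerate}
\end{theorem}

\noindent Proof: See Appendix~\ref{app:thms}.

We note the following consequences of Theorem~\ref{thm:zero}:
\begin{enumerate}
\item The dimension $k$ is a regularization parameter. Increasing it slows the decay of the bias and speeds up the decay of the variance.
\item For the Laplace kernel, a single uniform fake feature makes the underlying component consistent.
\item The exponents in \eqref{eq:main} do not depend on the kernel.
\item The admissible range of $s$ grows with $k$, and it always contains $s=k/2$.
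\end{enumerate}

\subsection{Effect of Fake Features}

\begin{corollary}\label{cor:minimax}
Consider the setting of Theorem~\ref{thm:zero} with $k=2s$, where $s>0$. Then for all sufficiently large $n$,
\begin{equation}\label{eq:minimax}
\sup_{f\in\Sigma(s,L)}\eps_S\le C\,(L^2+\sigma^2)\,n^{-\frac{2s}{2s+d}} .
\end{equation}
For fixed $L,\sigma>0$ and noise $v\sim\mathcal N(0,\sigma^2)$ independent of $a$, no estimator has a worst-case MSE of smaller order in $n$.
\end{corollary}

\noindent Proof: See Appendix~\ref{app:minimax}. The lower bound is the classical one of Stone \cite{Stone}.

Thus two uniform fake features are optimal for Lipschitz systems, and four are optimal for systems with a Lipschitz gradient. The estimator does not use $d$. By Remark~\ref{rem:kernels}, if the observed features are a smooth embedding $\gamma(a)$ of $a$, then the Mat\'ern interpolant attains \eqref{eq:minimax} without knowledge of $\gamma$ or of the intrinsic dimension.

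We next compare fake features with explicit regularization.

\begin{corollary}\label{cor:ridge}
Assume (A1) and (A2) with $k=0$. Let $\sigma>0$, let $f\in L^2(P)$ be non-zero, and put $s_0=2\nu+d$. There is a constant $c>0$, which also depends on $f$ and $\sigma$, such that for all sufficiently large $n$,
\begin{equation}\label{eq:sat}
\inf_{\lambda\ge0}\eps_S\ge c\,n^{-\frac{2s_0}{2s_0+d}} .
\end{equation}
Hence, if $f\in\Sigma(s,L)$ with $s>s_0$, then interpolation with $k=2s$ and a kernel of the same order $\nu$ gives a value of $\eps_S$ which is smaller than this infimum by a positive power of $n$.
\end{corollary}

\noindent Proof: See Appendix~\ref{app:sat}.

The bound \eqref{eq:sat} is a form of the known saturation effect of ridge regression \cite{Li}. The point of the corollary is that fake features remove this effect. For example, take $d=1$, the Laplace kernel and a non-zero $f\in\Sigma(4,L)$. The best ridge parameter gives an error of order at least $n^{-4/5}$. Eight uniform fake features and no ridge give an error of order $n^{-8/9}$.

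\section{Fake Features and Noise Level Assumption}\label{sec:ridge}

We now allow a non-zero assumed noise level. The number of observations, the fake features and $\lambda$ act through the \emph{resolution}
\begin{equation}\label{eq:h}
h=\max\Big\{n^{-1/D},\;(\lambda/n)^{1/\alpha}\Big\}.
\end{equation}
The approximation error at this resolution is
\[
\mathcal A(f,h)=\inf_{g\in\Hc}\big\{\|f-g\|_\mu^2+h^\alpha\|g\|^2\big\}.
\]

\begin{theorem}\label{thm:ridge}
Assume (A1), (A2) and \eqref{eq:cond}, with $k\ge0$. There is a constant $h_0>0$ such that the following holds for all $n$ and $\lambda\ge0$ with $h\le h_0$. For every $f\in L^2(P)$,
\begin{equation}\label{eq:oracle}
\frac{c\,\sigma^2}{nh^d}\le\eps_S\le C\Big(\mathcal A(f,h)+\frac{\sigma^2}{nh^d}\Big).
\end{equation}
If $0<s<\nu+D/2$, then
\begin{equation}\label{eq:ridge}
\sup_{f\in\Sigma(s,L)}\eps_S\asymp L^2h^{2s}+\frac{\sigma^2}{nh^d}.
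\end{equation}
\end{theorem}

\noindent Proof: See Appendix~\ref{app:thms}.

\subsection{Optimal Noise Level Assumption}

\begin{corollary}\label{cor:opt}
Consider the setting of \eqref{eq:ridge} with fixed $L,\sigma>0$, and sequences $\lambda=\lambda(n)$ for which $h\le h_0$. Let
\[
\lambda_*=n^{\frac{2s-k-2\nu}{2s+d}} .
\]
\begin{enumerate}
\item[i)] If $k<2s$, the worst-case $\eps_S$ has the minimax order $n^{-2s/(2s+d)}$ if and only if $\lambda$ is of the order of $\lambda_*$.
\item[ii)] If $k=2s$, it has this order if and only if $\lambda=O(\lambda_*)$.
\item[iii)] If $k>2s$, its smallest order is $n^{-2s/(d+k)}$, which is attained by $\lambda=0$.
\end{enumerate}
\end{corollary}

\noindent Proof: See Appendix~\ref{app:opt}.

Each additional fake dimension divides the optimal noise level by $n^{1/(2s+d)}$ until $k=2s$. From that point on, explicit regularization does not improve the rate.

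\section{Expected MSE of the Output}\label{sec:output}

For comparison, we give the corresponding result for the output MSE in \eqref{eq:decomp}.

\begin{theorem}\label{thm:out}
In the setting of \eqref{eq:ridge},
\begin{equation}\label{eq:out}
\sup_{f\in\Sigma(s,L)}\big(\eps_y-\E v^2\big)\asymp L^2h^{2s}+\frac{\sigma^2}{nh^{d+k}} .
\end{equation}
In the setting of Theorem~\ref{thm:zero}, every $f\in L^2(P)$ satisfies
\begin{equation}\label{eq:fake}
c\,\sigma^2\le\liminf_{n\to\infty}\eps_F\le\limsup_{n\to\infty}\eps_F\le C\sigma^2 .
\end{equation}
\end{theorem}

\noindent Proof: See Appendix~\ref{app:thms}.

The lower bound in \eqref{eq:fake} agrees with the inconsistency results in \cite{Rakhlin,Buchholz,Haas}. By Theorem~\ref{thm:zero}, all of the persistent excess error belongs to the fake component.

The two errors also call for different noise level assumptions. The order of \eqref{eq:out} is smallest at $h\asymp n^{-1/(2s+d+k)}$, where \eqref{eq:ridge} has order $n^{-2s/(2s+d+k)}$. If $k=2s$, this is polynomially worse than the value at $\lambda=0$. Hence tuning the model for its output harms the estimate of the underlying system.

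\section{Discussions}\label{sec:disc}

The underlying component can be computed from the trained model alone. The average of $\hat f(a,z)$ over $M$ fresh draws of $z$ has expected MSE $\eps_S+\eps_F/M$. In Corollary~\ref{cor:minimax}, $M=n$ draws therefore preserve the rate. Note that $\hat f$ interpolates the observations, whereas $\hat f_S$ in general does not.

Our results have the following limitations. The choice $k=2s$ uses the smoothness of $f$. The constants depend on the dimensions, and we have not quantified this dependence. Gaussian fake features do not have compact support, so they are covered only after a transformation, for instance by their distribution function. We do not claim that (A1) or \eqref{eq:cond} is necessary. Finally, Corollary~\ref{cor:ridge} compares kernels of the same order and deterministic $\lambda$. Tuned ridge regression with a smoother kernel can also be minimax optimal.

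\section{Conclusions}\label{sec:concl}

We have extended the decomposition into underlying and fake errors to kernel models, and determined the order of the underlying error and of the output error. For Sobolev kernels and regular feature distributions satisfying \eqref{eq:cond}, the dimension of the fake features sets the smoothness for which interpolation is optimal. Fake features of dimension $2s$ give the minimax rate for $s$-smooth systems, although the output remains inconsistent. It remains open whether a similar rule holds for models that learn their features.

\appendix

\subsection{Preliminaries}

For a function $b$ on $\Omega$, let $\Ic b=\sum_i b(w_i)u_i$ be the estimate from noise-free values of $b$. The following lemma is the main technical result.

\begin{lemma}\label{lem:key}
There is a constant $h_0>0$ such that the following holds when $h\le h_0$.
\begin{enumerate}
\item[i)] For every $g\in\Hc$, we have $\E\|g-\Ic g\|_\mu^2\le Ch^\alpha\|g\|^2$.
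\item[ii)] Under \eqref{eq:cond}, every $b\in L^2(\mu)$ satisfies $\E\|\Ic b\|_\mu^2\le C\|b\|_\mu^2$.
\item[iii)] Let $\rho$ be a probability measure on $\Omega$ with $\rho(B(w,R))\le C_\rho R^\kappa$ for all $w$ and $R>0$, where $\kappa\ge0$. Under \eqref{eq:cond},
\[
\E\sum_{i=1}^n\Big(\int u_i\,d\rho\Big)^2\le \frac{C\,h^\kappa}{nh^D},
\]
where $C$ depends on $\rho$ only through $C_\rho$ and $\kappa$.
\end{enumerate}
\end{lemma}

\noindent Proof: See Appendix~\ref{app:key}.

\begin{lemma}\label{lem:approx}
Let $0<R\le1$.
\begin{enumerate}
\item[i)] Let $\phi$ be a smooth function of $a$ whose derivatives of order $j$ are bounded by $R^{-j}$ for $0\le j\le\lceil m\rceil$. Then $\phi$ agrees on $\Omega$ with some $g\in\Hc$ such that $\|g\|^2\le CR^{-\alpha}$. If $\phi$ is supported in a cube of radius $R$, one can take $\|g\|^2\le CR^{d-\alpha}$.
\item[ii)] If $f\in\Sigma(s,L)$ and $0<s<\alpha/2$, then $\mathcal A(f,R)\le CL^2R^{2s}$.
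\end{enumerate}
\end{lemma}

\noindent Proof: See Appendix~\ref{app:approx}.

We also use five standard facts on Sobolev spaces. For a cube $B=B(w,R)$, let $[g]_B$ be the top-order seminorm of $H^m(3B)$, which is the Slobodeckij seminorm if $m$ is not an integer. Let $B_1=B(0,1)$ and $g^R=g(w+R\,\cdot)$.
\begin{itemize}
\item[(S1)] If the cubes $3B$ have bounded overlap, then $\sum_B[g]_B^2\le C\|g\|^2$.
\item[(S2)] If every point of $\supp g_i$ lies in at most $M_i$ of the supports, then $\|\sum_i g_i\|^2\le C\sum_i M_i\|g_i\|^2$. The same holds for $\|\cdot\|_\mu$. This is the Cauchy--Schwarz inequality applied inside the integrals that define the norms.
\item[(S3)] For $g\in H^m(3B_1)$, there is a polynomial $q$ of degree less than $m$ with $\|g-q\|_{H^m(3B_1)}\le C[g]_{B_1}$ \cite{Dupont}. Since $m>\bar p/2$, also $\max_{3B_1}|g-q|\le C[g]_{B_1}$.
\item[(S4)] For $R\le1$, scaling gives $[g^R]_{B_1}=R^\nu[g]_B$ and $\|g\|\le CR^{-\nu}\|g^R\|_{H^m}$.
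\item[(S5)] If $R\le1$ and $g$ is supported in $2B$, then $\max|g|\le CR^\nu\|g\|$. This follows from (S3) and (S4), since the polynomial is then controlled on $3B_1\setminus2B_1$.
\end{itemize}
In each dimension, $\eta$ denotes a fixed smooth function with values in $[0,1]$, which equals one on $B(0,1/2)$ and is supported in the interior of $B(0,1)$.

\subsection{Proof of Theorems~\ref{thm:zero}, \ref{thm:ridge} and \ref{thm:out}}\label{app:thms}

An overline denotes the average over $z\sim Q$. Define
\begin{align*}
\Bias_S&=\E\|f-\overline{\Ic f}\|_P^2, & \Gain_S&=\E\sum_i\|\overline{u_i}\|_P^2,\\
\Bias&=\E\|f-\Ic f\|_\mu^2, & \Gain&=\E\sum_i\|u_i\|_\mu^2 .
\end{align*}
Given the $w_i$, the noise variables are independent and centred, with variances in $[\sigma^2,C_v\sigma^2]$. Hence
\begin{equation}\label{eq:bv}
\eps_S\asymp\Bias_S+\sigma^2\Gain_S,\qquad \eps_S+\eps_F\asymp\Bias+\sigma^2\Gain .
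\end{equation}

\subsubsection{Upper bounds}
Jensen's inequality gives $\Bias_S\le\Bias$. For $g\in\Hc$, write $f-\Ic f=(f-g)+(g-\Ic g)-\Ic(f-g)$. Parts i) and ii) of Lemma~\ref{lem:key} give
\begin{equation}\label{eq:biasup}
\Bias_S\le\Bias\le C\mathcal A(f,h).
\end{equation}
By Lemma~\ref{lem:approx}, the right side is at most $CL^2h^{2s}$ if $f\in\Sigma(s,L)$ and $s<\alpha/2=\nu+D/2$.

Apply part iii) of Lemma~\ref{lem:key} to $\rho=\delta_a\otimes Q$ with $\kappa=k$, and to $\rho=\delta_w$ with $\kappa=0$. Integration over $a$ and $w$, respectively, gives
\begin{equation}\label{eq:gainup}
\Gain_S\le\frac{C}{nh^d},\qquad \Gain\le\frac{C}{nh^D}.
\end{equation}

\subsubsection{Lower bounds on the noise gains}
For $R\le1$, take a maximal $3R$-separated set $a^1,\dots,a^J$ in $\supp P$. Then $J\ge cR^{-d}$. Let $\phi_j$ be $\eta((a-a^j)/R)$ divided by its $L^2(P)$ norm, which has order $R^{d/2}$. The $\phi_j$ are orthonormal. The inequalities of Cauchy--Schwarz and Bessel give
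\begin{equation}\label{eq:trace}
\sum_{j=1}^J\E\langle\phi_j,\Ic\phi_j\rangle_\mu
=\E\sum_{i,j}\phi_j(a_i)\langle\phi_j,\overline{u_i}\rangle_P
\le\sqrt{nJ\,\Gain_S}.
\end{equation}
By Lemma~\ref{lem:approx}, $\phi_j$ agrees on $\Omega$ with an element of $\Hc$ of squared norm at most $CR^{-\alpha}$. Let $R=\Lambda h$ with a large constant $\Lambda$, and decrease $h_0$ so that $R\le1$. Part i) of Lemma~\ref{lem:key} gives $\E\|\phi_j-\Ic\phi_j\|_\mu^2\le C\Lambda^{-\alpha}\le1/4$. Each term on the left of \eqref{eq:trace} is then at least $1/2$, so that $\Gain_S\ge J/(4n)$.

The same argument applies in $L^2(\mu)$ to $J\ge cR^{-D}$ normalized bumps in the variable $w$. Their squared norms in $\Hc$ are at most $CR^{-\alpha}$ by (S4). We obtain
\begin{equation}\label{eq:gainlow}
\Gain_S\ge\frac{c}{nh^d},\qquad \Gain\ge\frac{c}{nh^D}.
\end{equation}
The proof of \eqref{eq:gainlow} does not use \eqref{eq:cond}.

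\subsubsection{Lower bound on the bias}
Now take $R=h/\Lambda'$. By \eqref{eq:gainup}, a large constant $\Lambda'$ ensures $J\ge4n\,\Gain_S$. The right side of \eqref{eq:trace} is then at most $J/2$. Let $\phi=\sum_j\omega_j\phi_j$ with independent random signs $\omega_j$. Averaging also over the signs, we get
\[
\E\langle\phi,\phi-\overline{\Ic\phi}\rangle_P\ge J/2 .
\]
Since $\|\phi\|_P^2=J$, some choice of signs has $\E\|\phi-\overline{\Ic\phi}\|_P^2\ge J/4$. For a small constant $c_1$, all the functions
\begin{equation}\label{eq:family}
f_\omega=c_1LR^{s+d/2}\sum_j\omega_j\phi_j
\end{equation}
belong to $\Sigma(s,L)$. Therefore
\begin{equation}\label{eq:biaslow}
\sup_{f\in\Sigma(s,L)}\Bias_S\ge cL^2R^{2s+d}J\ge cL^2h^{2s}.
\end{equation}

\subsubsection{Conclusion}
Inserting \eqref{eq:biasup}, \eqref{eq:gainup}, \eqref{eq:gainlow} and \eqref{eq:biaslow} into \eqref{eq:bv} proves Theorem~\ref{thm:ridge} and \eqref{eq:out}.

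If $\lambda=0$, then $nh^D=1$ and $1/(nh^d)=n^{-k/D}$, which gives \eqref{eq:main}. The space $\Hc$ contains all smooth compactly supported functions, so it is dense in $L^2(\mu)$. Hence $\mathcal A(f,h)\to0$ as $h\to0$ for every $f\in L^2(P)$, and $\eps_S\to0$ if $k>0$. This proves Theorem~\ref{thm:zero}. Finally, $\Bias\to0$, $\Gain\asymp1$ and $\eps_S\to0$ give \eqref{eq:fake} by \eqref{eq:bv}.

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

Since $s=k/2<\nu+D/2$, the upper bound follows from \eqref{eq:main}. For the lower bound, use the family \eqref{eq:family} with $R=n^{-1/(2s+d)}$. A change of one sign moves $f_\omega$ by a squared distance $4c_1^2L^2/n$. The Kullback--Leibler divergence between the two laws of the sample is $2c_1^2L^2/\sigma^2$, which does not depend on $n$. Assouad's lemma \cite[Thm.~2.12]{Tsybakov} then states that any estimator of the signs makes, in the worst case, at least $cJ$ errors in expectation. Since the $\phi_j$ are orthonormal, the worst-case MSE of any estimator of $f$ is at least $cJ/n\ge c\,n^{-2s/(2s+d)}$. Here $c$ may depend on $L$ and $\sigma$.

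\subsection{Proof of Corollary~\ref{cor:ridge}}\label{app:sat}

Here $k=0$ and $\alpha=s_0$. Let $\lambda>0$ and $K_0=\sup_wK(w,w)<\infty$. Take a sample of size $n+1$, and put $\bm M=(\bm K+\lambda\bm I)^{-1}$ and $\bm f=(f(a_i))_i$. By block inversion, the error at $a_i$ of the noise-free estimate from the other $n$ points is $e_i=(\bm M\bm f)_i/M_{ii}$. The eigenvalues of $\bm M$ lie between $(K_0(n+1)+\lambda)^{-1}$ and $\lambda^{-1}$. Hence
\[
\Bias_S=\frac{1}{n+1}\,\E\sum_ie_i^2\ge\Big(\frac{\lambda}{K_0(n+1)+\lambda}\Big)^2\|f\|_P^2 .
\]
Let $h_*=n^{-1/(2s_0+d)}$. If $\lambda/n\ge h_*^{s_0}$, this bound gives $\eps_S\ge ch_*^{2s_0}$. If $0\le\lambda/n<h_*^{s_0}$, then $h\le h_*$, and \eqref{eq:gainlow} gives $\eps_S\ge c/(nh_*^d)=ch_*^{2s_0}$ for large $n$. This proves \eqref{eq:sat}. If $s>s_0$ and $k=2s$, then $D>2\nu$. Thus \eqref{eq:cond} holds, and the last claim follows from Corollary~\ref{cor:minimax}.

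\subsection{Proof of Corollary~\ref{cor:opt}}\label{app:opt}

Let $h_*=n^{-1/(2s+d)}$, so that $\lambda_*=nh_*^\alpha$. The right side of \eqref{eq:ridge} has the order of $h_*^{2s}$ if and only if $h$ has the order of $h_*$. If $k<2s$, then $n^{-1/D}=o(h_*)$, and if $k=2s$, then $n^{-1/D}=h_*$. Parts i) and ii) now follow from \eqref{eq:h}. If $k>2s$, then $h^{2s}\ge n^{-2s/D}$ for every $\lambda$, and \eqref{eq:main} has this order.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We cover $\Omega$ by cubes on which the sample is dense, as in \cite{Krieg}, and use a local inequality for functions with scattered zeros, in the manner of \cite{Narcowich}. This bounds each quantity in the lemma by a sum of local energies with random coefficients. The coefficients are large at holes and clusters. Steps 5 and 6 show that they can be replaced by their expectations, at a cost which is summable over the scales.

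We also use samples of size $t\in[n/2,4n]$, and write $\E_t$ for the corresponding expectation. The numbers $\lambda$ and $h$, and all the definitions below, remain those given by $n$. Sample points are distinct almost surely.

\subsubsection{The estimator as a projection}
For a sample $X=\{w_i\}$, let $\Hc_X=\Hc\oplus\R^X$, with the Euclidean norm on $\R^X$. For $G=(g,\xi)\in\Hc_X$, put
\[
G(w_i)=g(w_i)+\sqrt\lambda\,\xi_i .
\]
Let $\Vc=\{G:G(w_i)=0\text{ for all }i\}$, and let $\Pi$ be the orthogonal projection onto $\Vc$. The functionals $G\mapsto G(w_i)$ have representers $(K(\cdot,w_i),\sqrt\lambda\,\bm e_i)$, where $\bm e_i$ is a unit vector. Their Gram matrix is $\bm K+\lambda\bm I$. Hence
\begin{equation}\label{eq:proj}
\text{the first component of }G-\Pi G\text{ equals }\sum_iG(w_i)u_i .
\end{equation}

For a cube $B$, put $[G]_B^2=[g]_B^2+\sum_{w_i\in3B}\xi_i^2$. Let $\Gamma_B$ be the orthogonal projection onto the elements whose two components are supported in $2B$. If the cubes $3B$ have bounded overlap, then
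\begin{equation}\label{eq:sum}
\sum_B\big([G]_B^2+\|\Gamma_BG\|^2\big)\le C\|G\|^2 .
\end{equation}
The first sum is bounded by (S1). For the second sum $S$, (S2) gives $S=\langle G,\sum_B\Gamma_BG\rangle\le C\|G\|\sqrt S$.

For $B=B(w,R)$, let $\chi_B=\eta((\cdot-w)/(2R))$. This function equals one on $B$ and is supported in $2B$. We define $\chi_BG=(\chi_Bg,(\chi_B(w_i)\xi_i)_i)$. This multiplication maps $\Vc$ into $\Vc$.

\subsubsection{Good cubes}
Let $\theta\le1/2$ be a small constant. For $B=B(w,R)$ with $w\in\Omega$ and $h\le R\le1$, fix a maximal $\theta R$-separated subset of $\Omega\cap\frac12B$. The cubes of radius $\theta R$ around these points are the \emph{cells} of $B$. They lie in $B$, they cover $\Omega\cap\frac12B$, their number is bounded, and each has measure at least $cR^D$. We call $B$ \emph{good} if each cell $U$ contains at least $n\mu(U)/8$ sample points. This depends only on $X\cap B$, and it is preserved when points are added. For a sample of size at least $n/4$, the Chernoff bound gives
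\begin{equation}\label{eq:chernoff}
\Pb(B\text{ is not good})\le Ce^{-cnR^D}.
\end{equation}

We claim that if $B$ is good and $G=(g,\xi)\in\Vc$, then
\begin{equation}\label{eq:local}
\max_B|g|\le CR^\nu[G]_B,\qquad \|\chi_BG\|\le C[G]_B .
\end{equation}
Since $\lambda\le nh^\alpha\le nR^\alpha$, each cell contains a sample point with
\[
g(w_i)^2=\lambda\xi_i^2\le\frac{C\lambda}{nR^D}[G]_B^2\le CR^{2\nu}[G]_B^2 .
\]
Let $q$ be the polynomial such that $q^R$ approximates $g^R$ as in (S3). Then $|g-q|\le CR^\nu[G]_B$ on $3B$, so $|q|\le CR^\nu[G]_B$ at one point of each cell. The gradient of $q$ on $B$ is at most $CR^{-1}\max_B|q|$. Definition~\ref{def:reg}, applied to $\mu$, therefore gives
\[
\max_B|q|\le C'\max_{\Omega\cap\frac12B}|q|\le CR^\nu[G]_B+C''\theta\max_B|q| ,
\]
where $C'$ and $C''$ do not depend on $\theta$. We fix $\theta$ so that $C''\theta\le1/2$. It follows that $\max_B|q|\le CR^\nu[G]_B$, and hence that $\|g^R\|_{H^m(3B_1)}\le CR^\nu[G]_B$. The Sobolev embedding gives the first bound in \eqref{eq:local}. Multiplication by the fixed function $\eta(\cdot/2)$ and (S4) give the second.

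\subsubsection{A covering at several scales}
Let $C_\mu$ satisfy $\mu(B(w,R))\le C_\mu R^D$ for all $w$ and $R$, and fix $R_*\le1$ with $C_\mu R_*^D\le1/4$. Fix $A\ge8$ so large that \eqref{eq:chernoff} is at most $1/4$ when $nR^D\ge A^D$. Take $h_0\le R_*/A$. Let
\[
R_l=2^lAh,\qquad n_l=nR_l^D\ge2^{lD}A^D,\qquad l=0,\dots,\bar l,
\]
where $\bar l$ is the last index with $R_l\le R_*$. Then $n_{\bar l}\ge cn$. Since $h\ge n^{-1/D}$, every fixed $\tau\ge0$ satisfies
\begin{equation}\label{eq:scales}
\sum_lR_l^\tau e^{-cn_l}+e^{-cn}\le Ch^\tau .
\end{equation}

Let $\Cc_l$ consist of the cubes of radius $R_l$ centred at a maximal $R_l/8$-separated subset of $\Omega$. For each $l$, the cubes $\frac18B$ cover $\Omega$ and the cubes $3B$ have bounded overlap. The total number of cubes is at most $Cn$.

We call $B\in\Cc_l$ \emph{active} if it is good, and either $l=0$ or $B$ contains a cube of $\Cc_{l-1}$ which is not good. Let $I_B$ be the indicator of this event, which depends only on $X\cap B$. By \eqref{eq:chernoff},
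\begin{equation}\label{eq:active}
\Pb(I_B=1)\le Ce^{-cn_l}\qquad(B\in\Cc_l,\ l\ge1)
\end{equation}
for all sample sizes in $[n/2,4n]$.

If all cubes of $\Cc_{\bar l}$ are good, then the cubes $\frac18B$ with $B$ active cover $\Omega$. To see this, take $w\in\Omega$ and choose $B^{(l)}\in\Cc_l$ with $w\in\frac18B^{(l)}$. Then $B^{(l-1)}\subset B^{(l)}$, so the first good cube in this sequence is active.

For a sample of size $n$, let $N_B$ be the number of points in $B$. Let $\Zc$ be the event that some cube of $\Cc_{\bar l}$ is not good, or that $N_B>n/2$ for some cube $B$ at some level. Since $\mu(B)\le1/4$, we have $\Pb(\Zc)\le Ce^{-cn}$. This bound and \eqref{eq:active} also hold conditionally on $w_1$, as one sees by considering the other $n-1$ points.

\subsubsection{Local cardinal elements}
Assume \eqref{eq:cond}, and let the sample size be at most $4n$. We construct elements $\Psi_i\in\Hc_X$, with first components $\psi_i$, and numbers $\Theta_i$ with the following properties. We have $\Psi_i(w_j)=\delta_{ij}$, and $\Psi_i$ is supported in $B(w_i,h)$. Both $\Psi_i$ and $\Theta_i$ depend only on $w_i$ and $X\cap B(w_i,2h)$. For some constant $\zeta>1$ and all real numbers $b_i$,
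\begin{equation}\label{eq:psi}
h^\alpha\Big\|\sum_ib_i\Psi_i\Big\|^2+\Big\|\sum_ib_i\psi_i\Big\|_\mu^2\le\frac1n\sum_i\Theta_ib_i^2,
\qquad \E[\Theta_i^\zeta\mid w_i]\le C .
\end{equation}

If $\lambda\ge n^{-2\nu/D}$, then $\lambda=nh^\alpha$. We take $\Psi_i=(0,\bm e_i/\sqrt\lambda)$ and $\Theta_i=1$.

If $\lambda<n^{-2\nu/D}$, then $h^D=1/n$. Let $\beta=\min(\nu,1)$ and $\mathcal J_i=\{j\ne i:|w_j-w_i|\le2h\}$. We take $\Psi_i=(\psi_i,0)$ with
\[
\psi_i(w)=
\begin{cases}
\eta\big((w-w_i)/h_i\big),\quad h_i=\min\{h,\min_{j\ne i}|w_j-w_i|\}, & \nu<1,\\[4pt]
\displaystyle\eta\big((w-w_i)/h\big)\prod_{j\in\mathcal J_i}\frac{(w-w_j)^{\mathrm T}(w_i-w_j)}{\|w_i-w_j\|_2^2}, & \nu\ge1 .
\end{cases}
\]
After scaling $B(w_i,h)$ to $B_1$, each affine factor has $C^{\lceil m\rceil}$ norm at most $Ch/|w_i-w_j|$. This norm is submultiplicative up to a constant. By (S4), in both cases,
\[
h^\alpha\|\psi_i\|^2+\|\psi_i\|_\mu^2\le Ch^D\prod_{j\in\mathcal J_i}\Big(\frac{Ch}{|w_i-w_j|}\Big)^{2\beta}.
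\]
A point of $\supp\psi_i$ lies in at most $1+\#\mathcal J_i\le2^{\#\mathcal J_i}$ of the supports. By (S2), the first bound in \eqref{eq:psi} holds with
\[
\Theta_i=C_2\prod_{j\in\mathcal J_i}\Big(\frac{C_2h}{|w_i-w_j|}\Big)^{2\beta}
\]
for a large constant $C_2$. By \eqref{eq:cond}, we can choose $\zeta>1$ with $2\beta\zeta<D$. Independence then gives
\[
\E[\Theta_i^\zeta\mid w_i]\le C\Big(1+\int_{B(w_i,2h)}\Big(\frac{C_2h}{|w-w_i|}\Big)^{2\beta\zeta}\mu(dw)\Big)^{4n}
\le C(1+Ch^D)^{4n}\le C .
\]

\subsubsection{Removing the dependence on the points in a cube}
We consider elements $G$ of two types, and associate an element $G^B$ with each $B\in\bigcup_l\Cc_l$:
\begin{itemize}
\item Type 1: $G=(g,0)$ with a deterministic $g$, and $G^B=G$.
\item Type 2: $G=\sum_ib(w_i)\Psi_i$ with a deterministic $b$, and $G^B=\sum_{w_i\notin2B}b(w_i)\Psi_i$.
\end{itemize}
Let $\Vc^B$ consist of the elements of $\Vc$ whose two components vanish on $B$, and let $\Pi^B$ be the orthogonal projection onto $\Vc^B$. Put $r=\Pi G$ and $r^B=\Pi^BG^B$, and define
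\[
\Ec_B=[r]_B^2+\|\Gamma_B(G-r)\|^2,\qquad
\Fc_B=[r^B]_B^2+\|\Gamma_B(G^B-r^B)\|^2,\qquad
\Delta_B=\|G-G^B\|^2 .
\]
The coordinates indexed by $X\cap B$ are zero for $G^B$ and for every element of $\Vc^B$. Apart from these zeros, both $G^B$ and $\Vc^B$ are determined by $X\setminus B$. Hence $\Fc_B$ is a function of $X\setminus B$ alone.

We claim that if $B$ is good, then
\begin{equation}\label{eq:compare}
\Ec_B\le C(\Fc_B+\Delta_B),\qquad \Fc_B\le C(\Ec_B+\Delta_B).
\end{equation}
Let $r'=\Pi^BG=\Pi^Br$ and $e=r-r'$. Then $e\in\Vc$ and $e\perp\Vc^B$. Multiplication by $1-\chi_B$ maps $\Vc$ into $\Vc^B$. Since $\|e\|$ is the distance from $r$ to $\Vc^B$, \eqref{eq:local} gives
\[
\|e\|\le\|\chi_Br\|\le C[r]_B .
\]
Moreover, $e\perp(1-\chi_B)e$ and $G-r\perp\chi_Be$. Applying \eqref{eq:local} to $e$, we get
\[
\|e\|^2=\langle e,\chi_Be\rangle=\langle G-r',\chi_Be\rangle\le C\|\Gamma_B(G-r')\|\,\|e\| .
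\]
Both $r'-r^B$ and $(G-r')-(G^B-r^B)$ are orthogonal projections of $G-G^B$, so their squared norms are at most $\Delta_B$. The two bounds on $\|e\|$ thus give
\[
\|r-r^B\|^2\le C\big(\min\{\Ec_B,\Fc_B\}+\Delta_B\big).
\]
By the triangle inequality, $|\Ec_B^{1/2}-\Fc_B^{1/2}|\le C(\|r-r^B\|+\Delta_B^{1/2})$. This proves \eqref{eq:compare}.

\subsubsection{Decoupling}
Fix a level $l$. In this step, $B$ ranges over $\Cc_l$. Suppose that
\begin{equation}\label{eq:total}
\E_t\sum_B(\Ec_B+\Delta_B)\le\Tc\qquad\text{for all }t\in[n/2,4n].
\end{equation}
Let $M_B\ge0$ be a function of $X\cap B$ which vanishes unless $B$ is good. We claim that
\begin{equation}\label{eq:decouple}
\E\Big[\one_{\Zc^c}\sum_BM_B\Ec_B\Big]\le Cn_l\bar M\,\Tc+C\,\E\sum_BM_B\Delta_B,
\qquad \bar M=\sum_{j\ge0}\max_B\E[M_B\one_{N_B=j}] .
\end{equation}

Let $F_B(t)$ be the mean of $\Fc_B$ when $X\setminus B$ consists of $t$ independent points from $\mu(\cdot\mid B^c)$. Given $N_B=j$, the points inside and outside $B$ are independent. Hence
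\[
\E[M_B\one_{N_B=j}\Fc_B]=\E[M_B\one_{N_B=j}]\,F_B(n-j).
\]
On $\Zc^c$ we have $N_B\le n/2$. By the first bound in \eqref{eq:compare}, it therefore suffices to prove that
\begin{equation}\label{eq:F}
\sum_BF_B(t)\le Cn_l\Tc\qquad\text{for all }t\in[n/2,n].
\end{equation}

Draw an infinite independent sequence from $\mu$, and let $X_{t'}$ consist of its first $t'$ points. Let $T$ be the last time at which exactly $t$ points have fallen outside $B$. Then $T\ge t$. With $\pi_l=C_\mu R_l^D\le1/4$, we have
\[
\E(T-t)=(t+1)\frac{\mu(B)}{1-\mu(B)}\le3n\pi_l .
\]
Let $J_l=12n\pi_l\le3n$. Markov's inequality gives $T\le t+J_l$ with probability at least $3/4$. By the choice of $A$, the cube $B$ is good for $X_t$, and hence for $X_T$, with probability at least $3/4$. Thus the event
\[
\{T\le t+J_l\text{ and }B\text{ is good for }X_T\}
\]
has probability at least $1/2$. It depends only on which points fall in $B$ and on their positions. It is therefore independent of the positions of the $t$ points of $X_T\setminus B$, which determine $\Fc_B$. Splitting the event according to the value of $T$ and using the second bound in \eqref{eq:compare}, we obtain
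\[
\tfrac12F_B(t)\le\sum_{t\le t'\le t+J_l}\E_{t'}[\one_{B\text{ good}}\,\Fc_B]
\le C\sum_{t\le t'\le t+J_l}\E_{t'}(\Ec_B+\Delta_B).
\]
We sum over $B$ and use \eqref{eq:total} and $J_l+1\le Cn_l$. This proves \eqref{eq:F}, and hence \eqref{eq:decouple}.

We will use \eqref{eq:decouple} in two cases:
\begin{enumerate}
\item[(a)] $l\ge1$ and $M_B=I_B$;
\item[(b)] $l\ge0$, $\lambda<n^{-2\nu/D}$ and $M_B=I_B\sum_{w_i\in\frac18B}\Theta_i$.
\end{enumerate}
In case (b), $M_B$ is a function of $X\cap B$, since $B(w_i,2h)\subset B$ for $w_i\in\frac18B$. In that case \eqref{eq:active} also holds for $l=0$, because $n_0=A^D$ is a constant. In both cases,
\begin{equation}\label{eq:Mbar}
n_l\bar M\le Ce^{-cn_l}.
\end{equation}
To see this, note that $\E e^{N_B}\le e^{C_3n_l}$ for a constant $C_3$. Thus
\[
\Pb(I_B=1,N_B=j)\le\min\{Ce^{-cn_l},\,e^{C_3n_l-j}\}.
\]
In case (b), H\"older's inequality and \eqref{eq:psi} give
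\[
\E[M_B\one_{N_B=j}]\le\Big(\E\sum_{w_i\in B}\Theta_i^\zeta\Big)^{1/\zeta}\big(j\,\Pb(I_B=1,N_B=j)\big)^{1-1/\zeta},
\]
where the first factor is at most $Cn_l$. In both cases we sum over $j$, using the first term of the minimum for $j\le2C_3n_l$ and the second otherwise. Powers of $n_l$ are absorbed by decreasing $c$, and \eqref{eq:Mbar} follows.

\subsubsection{Proof of parts i) and ii)}
For i), take $G$ of type 1 and $\Tc=C\|g\|^2$. For ii), take $G$ of type 2 and $\Tc=Ch^{-\alpha}\|b\|_\mu^2$. By \eqref{eq:sum}, and by \eqref{eq:psi} for type 2, condition \eqref{eq:total} holds at every level. Step 4 is not needed for i), so that part does not use \eqref{eq:cond}.

Let $r_1$ be the first component of $r$. On $\Zc^c$, the active cubes cover $\Omega$, and \eqref{eq:local} gives
\begin{equation}\label{eq:r1}
\|r_1\|_\mu^2\le C\sum_lR_l^\alpha\sum_{B\in\Cc_l}I_B\Ec_B .
\end{equation}
The term $l=0$ has expectation at most $Ch^\alpha\Tc$ by \eqref{eq:total}. For $l\ge1$ we use case (a) of \eqref{eq:decouple}. For type 1 we have $\Delta_B=0$. For type 2, we use \eqref{eq:psi}, H\"older's inequality and the conditional form of \eqref{eq:active} to get
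\[
\E\sum_{B\in\Cc_l}I_B\Delta_B\le h^{-\alpha}\sum_{B\in\Cc_l}\int_{2B}b(w)^2\,\E[I_B\Theta_1\mid w_1=w]\,\mu(dw)\le Ce^{-cn_l}\Tc .
\]
By \eqref{eq:Mbar}, level $l$ thus contributes at most $CR_l^\alpha e^{-cn_l}\Tc$ to the expectation of \eqref{eq:r1} on $\Zc^c$.

On $\Zc$ we use $\|r_1\|_\mu\le\max|r_1|\le C\|G\|$. We have $\E[\one_\Zc\|G\|^2]\le Ce^{-cn}\Tc$. This is immediate for type 1, and follows from the same application of H\"older's inequality for type 2. By \eqref{eq:scales},
\[
\E\|r_1\|_\mu^2\le Ch^\alpha\Tc .
\]
For type 1, \eqref{eq:proj} gives $r_1=g-\Ic g$, which proves i). For type 2, it gives $\Ic b=\sum_ib(w_i)\psi_i-r_1$. Together with \eqref{eq:psi}, this proves ii).

\subsubsection{Proof of part iii)}
Take the type 1 element $G=(\int K(\cdot,w)\rho(dw),0)$. Then $\|G\|\le C$ and $\langle G,(g',\xi')\rangle=\int g'\,d\rho$. The assumption on $\rho$ and bounded overlap give
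\begin{equation}\label{eq:rho}
\sum_{B\in\Cc_l}\rho(2B)^2\le CR_l^\kappa .
\end{equation}
If all cubes of $\Cc_{\bar l}$ are good, then \eqref{eq:local}, the Cauchy--Schwarz inequality and \eqref{eq:sum} give
\[
\|r\|^2=\int r_1\,d\rho\le C\sum_lR_l^\nu\sum_{B\in\Cc_l}I_B\,\rho(B)[r]_B
\le C\|r\|\sum_lR_l^\nu\Big(\sum_{B\in\Cc_l}I_B\,\rho(B)^2\Big)^{1/2}.
\]
The complementary event has probability at most $Ce^{-cn}$, and on it we use $\|r\|\le C$. Minkowski's inequality, together with \eqref{eq:active}, \eqref{eq:rho} and \eqref{eq:scales}, yields
\begin{equation}\label{eq:energy}
\E_t\|r\|^2\le Ch^{2\nu+\kappa}\qquad\text{for all }t\in[n/2,4n].
\end{equation}
By (S5), $\|\Gamma_BG\|\le CR_l^\nu\rho(2B)$ for $B\in\Cc_l$. Hence \eqref{eq:sum}, \eqref{eq:rho} and \eqref{eq:energy} show that \eqref{eq:total} holds at level $l$ with $\Tc=CR_l^{2\nu+\kappa}$.

Let $W_i=\int u_i\,d\rho$. By \eqref{eq:proj}, $u_i$ is the first component of $\Psi_i-\Pi\Psi_i$. Therefore
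\[
W_i=\langle G,\Psi_i-\Pi\Psi_i\rangle=\langle G-r,\Psi_i\rangle .
\]
If $\lambda\ge n^{-2\nu/D}$, the elements $\sqrt\lambda\,\Psi_i$ are orthonormal and orthogonal to $G$. Then $\sum_iW_i^2\le\|r\|^2/\lambda$, and the claim follows from \eqref{eq:energy} and $\lambda=nh^{2\nu+D}$.

Now let $\lambda<n^{-2\nu/D}$. If $w_i\in\frac18B$, then $\Psi_i$ is supported in $B$, so \eqref{eq:psi} gives
\[
W_i^2\le\|\Gamma_B(G-r)\|^2\,\|\Psi_i\|^2\le\frac{\Theta_i\,\Ec_B}{nh^\alpha}.
\]
On $\Zc^c$, every $w_i$ lies in $\frac18B$ for some active $B$. Case (b) of \eqref{eq:decouple} with $\Delta_B=0$, followed by \eqref{eq:Mbar} and \eqref{eq:scales}, gives
\[
\E\Big[\one_{\Zc^c}\sum_iW_i^2\Big]\le\frac{C}{nh^\alpha}\sum_lR_l^{2\nu+\kappa}e^{-cn_l}\le\frac{Ch^\kappa}{nh^D}.
\]
On $\Zc$ we use $W_i^2\le C\Theta_i/(nh^\alpha)$. By H\"older's inequality, this event contributes at most $Ch^{-\alpha}e^{-cn}\le Ch^\kappa$. Since $nh^D=1$ in this case, the proof is complete.

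\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

For i), take a smooth partition of unity on $\R^{\bar p}$, formed by scaling a fixed compactly supported function by $R$ and translating it along $R\mathbb Z^{\bar p}$. Multiply $\phi$ by its members, and let $g$ be the sum of those products which do not vanish identically on $\Omega$. Then $g=\phi$ on $\Omega$. By regularity, there are at most $CR^{-D}$ such products. If $\phi$ is supported in a cube of radius $R$, there are at most $CR^{-k}$. Each has squared norm at most $CR^{-2\nu}$ by (S4), and the claim follows from (S2).

For ii), we use the Littlewood--Paley decomposition of H\"older functions \cite{Triebel}. It gives $f=\sum_{l\ge0}f_l$, where $f_l$ is smooth and its derivatives of order $j\le\lceil m\rceil$ are bounded by $CL2^{l(j-s)}$. By i), $f_l$ agrees on $\Omega$ with some $g_l\in\Hc$ such that $\|g_l\|\le CL2^{l(\alpha/2-s)}$. Let $g$ be the sum of the $g_l$ with $2^{-l}\ge R$. Then $|f-g|\le CLR^s$ on $\Omega$. Since $s<\alpha/2$, we also have $\|g\|\le CLR^{s-\alpha/2}$. Hence $\mathcal A(f,R)\le CL^2R^{2s}$.

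\end{document}
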